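# The size of linear programs that improve on hypertree packing for the k-cut problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baïou and Barahona used hypertree packing to show that a linear programming relaxation of the $k$-cut problem has integrality gap at most $\gamma$ in hypergraphs of rank $\gamma$. We prove that small linear programs cannot do better when $t=\min\{k,n-k\}$ is large. Fix $\gamma\ge2$ and $\varepsilon>0$, and consider a linear relaxation for weighted $\gamma$-uniform hypergraphs on $n$ nodes, whose constraints depend only on $n$, $k$ and $\gamma$. If its gap is at most $\gamma-\varepsilon$, then it has at least $2^{t^{\Omega(1)}}$ inequalities. Extra variables are allowed, and no complexity assumption is needed. The result includes the factor 2 for graphs, and it extends to slowly growing rank.

**Keywords:** $k$-cut · Hypertrees · Extended formulations · Integrality gap.

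## 1 Introduction

The $k$-cut problem asks for a partition of the nodes of a hypergraph into $k$ non-empty sets, so that the hyperedges meeting at least two sets have minimum total weight. Baïou and Barahona [1] studied a relaxation with one inequality for each hypertree. They solved it combinatorially, and proved that its integrality gap is at most $\gamma(1-1/n)$ for hypergraphs with $n$ nodes and rank $\gamma$.

Their tight example is a single hyperedge. It shows that their analysis is exact, but an additional inequality removes this example. One may therefore hope to lower the factor $\gamma$ with other valid inequalities, or with extra variables. We show that for fixed rank, and for $k$ and $n-k$ at least a power of $n$, any constant improvement takes $2^{n^{\Omega(1)}}$ inequalities.

The rest of this section reviews related results, states ours, and gives the plan of the paper.

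### 1.1 Previous Work

For graphs, Saran and Vazirani [19] obtained the approximation factor $2-2/k$. The spanning tree relaxation is due to Naor and Rabani [17], and Chekuri, Quanrud and Xu [9] analyzed its gap $2(1-1/n)$ through tree packing. Manurangsi [15] proved that the factor $2-\varepsilon$ is hard to achieve, assuming the Small Set Expansion hypothesis. For unbounded rank, Chekuri and Li [8] gave a reduction from the densest $k$-subgraph problem. Both hardness results are conditional.

Unconditional bounds on the size of linear programs start with Yannakakis [21]. His framework was adapted to approximation by Braun, Fiorini, Pokutta and Steurer [3]. For constraint satisfaction problems, Chan, Lee, Raghavendra and Steurer [6] turned Sherali–Adams gaps, such as those of Charikar, Makarychev and Makarychev [7], into bounds for all linear programs. Kothari, Meka and Raghavendra [14] raised these bounds to $2^{n^{\Omega(1)}}$. See [13], [22] for recent exponential bounds. Bazzi, Fiorini, Pokutta and Svensson [2] obtained the tight factor for vertex cover. Braun, Pokutta and Roy [4] treated sparsest cut and balanced separator with general demands.

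The method of [6] and [14] hides a small instance among many unused variables. This does not suit the $k$-cut problem, where unused nodes can be separated at no cost. Brown-Cohen and Raghavendra [5] avoided unused variables for random constraint satisfaction problems. Their theorem requires a predicate that supports a pairwise uniform distribution, and the requirement that a hyperedge be uncut does not have this property. We know of no earlier super-polynomial bound on the size of linear programs that approximate $k$-cut within $\gamma-\varepsilon$, for any $\gamma\geq 2$.

### 1.2 Our Contribution

We consider relaxations for $\gamma$-uniform hypergraphs in which the polyhedron depends on $n$, $k$ and $\gamma$, and the weights appear only in the objective function. Let $0<\varepsilon\le1/2$, $\ell=\ln(\gamma/\varepsilon)$ and $t=\min\{k,n-k\}$. We prove that there is an absolute constant $C$ such that, if $\ln t\ge C\ell^4/\varepsilon^2$, every relaxation with gap at most $(1-\varepsilon)\gamma$ has at least

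$$2^{t^{c}}\ \text{ inequalities, where } c=\frac{\varepsilon^2}{C\ell^3}.$$

For fixed rank the relaxation of [1] can be written with polynomially many inequalities. So for fixed $\gamma$ and $t=n^{\Omega(1)}$, it has asymptotically the best gap among all relaxations of size $2^{n^{o(1)}}$. For graphs this settles the same question for the relaxation of [17].

The main tool is Theorem 8. It transfers a Sherali–Adams solution with only short-range dependence to every small linear program. It does so by relabeling the instance, without adding unused nodes.

### 1.3 Organization

Section 2 defines relaxations and collects the facts we need. In Section 3 we build a hypergraph all of whose $k$-cuts are heavy. In Section 4 we show that locally it appears to have a $k$-cut that is almost $\gamma$ times lighter. Section 5 treats random relabelings, and Section 6 derives the lower bound.

## 2 Preliminaries

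A weighted $\gamma$-uniform hypergraph on $n$ nodes is a vector $w\ge0$ indexed by the $\gamma$-subsets of $\{1,\ldots,n\}$. For a partition $\mathcal P$ of the nodes, $\delta(\mathcal P)$ is the family of $\gamma$-subsets that meet at least two sets of $\mathcal P$. We write $\lambda_k(w)$ for the minimum of $w(\delta(\mathcal P))$ over the partitions into $k$ non-empty sets. Merging two sets does not increase the weight, so $\lambda_k(w)$ is non-decreasing in $k$. Probabilities and expectations over finite sets are uniform unless stated otherwise.

### 2.1 Linear relaxations

We use the model of [3], [4], [6]. A *relaxation of size $R$* for $(n,k,\gamma)$ consists of the following.

- A polyhedron $Q$, in any dimension, defined by $R$ inequalities and any number of equations.
- A point $\xi(\mathcal P)\in Q$ for each partition $\mathcal P$ into $k$ sets.
- An affine function $\phi_w$ for each $w\geq0$, with $\phi_w(\xi(\mathcal P))=w(\delta(\mathcal P))$ for all $\mathcal P$.

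Let $LP(w)$ be the infimum of $\phi_w$ over $Q$. For $\eta>0$, the *gap is at most $\eta$* if $\lambda_k(w)\le\eta\,LP(w)$ for all $w\ge0$. In that case $LP(w)\ge0$. The next lemma is the easy half of the factorization theorem of [21].

**Lemma 1** *For a relaxation of size $R$ with finite gap, there are non-negative functions $a_i$, $b_i$ such that, for all $\mathcal P$ and $w$,*

$$w(\delta(\mathcal P))-LP(w)=\sum_{i=1}^Ra_i(\mathcal P)\,b_i(w).$$

*Proof.* Let $a_i(\mathcal P)$ be the slack of the $i$-th inequality at $\xi(\mathcal P)$. Let $b_i(w)$ be its multiplier in an optimal dual solution for $\phi_w$. The identity is strong duality. ∎

### 2.2 The hypertree relaxation

A family of $n-1$ hyperedges is a *hypertree* if two nodes can be chosen in each of them so that these pairs form a spanning tree, see [10]. As in the fractional packings of [1], a hypertree may use several copies of a hyperedge. The relaxation of [1] is

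$$\min\sum_e w(e)x(e);\qquad \sum_{e\in T}x(e)\ge k-1\ \text{ for each hypertree } T;\qquad 0\le x\le1. \tag{1}$$

**Theorem 2** *[1, Theorem 6] For a connected hypergraph of rank $\gamma$, the integrality gap of (1) is at most $\gamma(1-1/n)$.*

We apply this to the complete $\gamma$-uniform hypergraph. By scaling and continuity the bound holds for all $w\ge0$.

To write (1) compactly, add a variable $x'(uv)\ge0$ for each pair of nodes, with $x'(uv)\le x(e)$ whenever $u,v\in e$. The hypertree inequalities hold if and only if $x'$ can be chosen so that every spanning tree has $x'$-weight at least $k-1$. The dual of Martin's formulation of the minimum spanning tree problem [16] expresses this with $O(n^3)$ inequalities. Thus (1) gives a relaxation of size $O(\gamma^2n^\gamma+n^3)$.

### 2.3 Fourier coefficients

Let $B$ be a finite set and $\omega$ a primitive $q$-th root of unity. For $\alpha,z\in\mathbb Z_q^B$ let $\chi_\alpha(z)=\omega^{\alpha\cdot z}$, and let $|\alpha|$ be the size of the support of $\alpha$. For a function $h$ on $\mathbb Z_q^B$ let $\hat h(\alpha)=\mathbb E[h\,\overline{\chi_\alpha}]$.

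We use the following form of the hypercontractive inequality, see [18, Theorem 10.21]. If $g$ is real and $\hat g(\alpha)=0$ for $|\alpha|>d$, then $\|g\|_\kappa\le(q\kappa)^{d/2}\|g\|_2$ for every $\kappa>2$. It has a standard consequence.

**Lemma 3** *If $h:\mathbb Z_q^B\to[0,1]$ and $\kappa>2$, then*

$$\sum_{|\alpha|=d}|\hat h(\alpha)|^2\le(q\kappa)^d\,(\mathbb Eh)^{2-2/\kappa}.$$

*Proof.* The function $g=\sum_{|\alpha|=d}\hat h(\alpha)\chi_\alpha$ is real. By Hölder's inequality,

$$\|g\|_2^2=\mathbb E[hg]\le(\mathbb Eh)^{1-1/\kappa}\|g\|_\kappa\le(\mathbb Eh)^{1-1/\kappa}(q\kappa)^{d/2}\|g\|_2.\qquad∎$$

### 2.4 Local distributions

A *local family of order $2\kappa$* consists of a probability distribution $\mu_J$ on $\mathbb Z_q^J$ for each $J\subseteq B$ with $|J|\le2\kappa$, such that $\mu_I$ is a marginal of $\mu_J$ whenever $I\subseteq J$. This is the usual form of a Sherali–Adams solution.

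A simple graph $\Gamma$ on $B$ is a *dependency graph* for the family if the following holds. Whenever $v\in J$ has no neighbor in $J$, the coordinate $z_v$ is uniform and independent of the other coordinates under $\mu_J$.

For $|\alpha|\le2\kappa$ let $\nu(\alpha)$ be the expectation of $\chi_\alpha$ under $\mu_J$, where $J$ is the support of $\alpha$. For $|\alpha|>2\kappa$ let $\nu(\alpha)=0$. The *signed density* of the family is

$$\psi=\sum_\alpha\nu(\alpha)\,\overline{\chi_\alpha}.$$

It is real, and $\mathbb E\psi=1$. If $h$ depends only on the coordinates in $J$ and $|J|\le2\kappa$, the Fourier expansion of $h$ gives

$$\mathbb E[h\psi]=\mathbb E_{\mu_J}h. \tag{2}$$

Notice that $|\nu(\alpha)|\le1$. Also $\nu(\alpha)=0$ if some element of the support of $\alpha$ has no $\Gamma$-neighbor in that support.

## 3 A hypergraph with no light k-cut

Fix $\gamma\ge2$ and $0<\varepsilon\le1/2$. For an integer $N$ define

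$$q=\Big\lceil\frac{25\gamma}{\varepsilon}\Big\rceil,\qquad \sigma=\Big(\frac{\varepsilon}{100\ln q}\Big)^2,\qquad L=\Big\lfloor\frac{\ln N}{50\ln q}\Big\rfloor,\qquad \kappa=\Big\lfloor\frac{\exp(\sigma L/5)}{2q}\Big\rfloor. \tag{3}$$

In Sections 3 and 4 we assume that $N$ is so large that

$$\sigma L\ge40\ln(q/\sigma). \tag{4}$$

Then $q\ge100$, $L\geq\sigma L\ge100$, $N\ge q^{50L}$, and $\kappa\ge\exp(\sigma L/10)\ge q^4$.

### 3.1 The construction

Let $B=\{1,\ldots,N\}$ and $V=B\times\mathbb Z_q$. The elements of $B$ are called *blocks*, and the node $(v,j)$ belongs to block $v$. A *tuple* is a sequence $((v_1,j_1),\ldots,(v_\gamma,j_\gamma))$ of nodes. Its $q$ *shifts* are obtained by adding the same element of $\mathbb Z_q$ to every $j_i$.

A list of tuples defines a bipartite multigraph $G_0$, in which each tuple is joined to its blocks $v_1,\ldots,v_\gamma$. Two parallel edges count as a cycle. The list also defines a hypergraph $H$ on $V$, whose hyperedges are all the shifts of all the tuples. If $G_0$ has no cycle of length at most four, these hyperedges are distinct sets of size $\gamma$.

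**Lemma 4** *There is a non-empty list of tuples with the following properties.*

*(a) $G_0$ has no cycle of length at most $2L$, and every block has degree at most $q^{10}$.*

*(b) For every $S\subseteq V$, with $p=|S|/|V|$, the fraction of hyperedges of $H$ having exactly one node in $S$ is at least $\gamma p(1-p)^{\gamma-1}-2q^{-2}$.*

*Proof.* Choose $M=q^5N$ tuples independently and uniformly from $V^\gamma$. Fix $S$. For each tuple consider the fraction of its shifts that have exactly one entry in $S$. These are independent random variables in $[0,1]$ with mean $\gamma p(1-p)^{\gamma-1}$. By Hoeffding's inequality, their average is more than $q^{-2}$ below this mean with probability at most $\exp(-2Mq^{-4})=\exp(-2qN)$. There are $2^{qN}$ sets $S$, so with probability at least $3/4$ this happens for none of them.

The block of a given entry of a given tuple has expected degree at most $1+\gamma q^5\le q^6$. By Markov's inequality, the expected number of tuples adjacent to a block of degree above $q^{10}$ is at most $M\gamma q^{-4}\le Mq^{-3}$.

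The expected number of cycles of length $2j$ is at most $(M\gamma^2/N)^j\le q^{7j}$. The sum over $j\le L$ is at most $2q^{7L}\le Mq^{-3}$.

Delete the tuples adjacent to blocks of degree above $q^{10}$, and one tuple from each cycle of length at most $2L$. This gives (a). With probability at least $1-2/q$ we delete at most $Mq^{-2}$ tuples. So with positive probability both events hold, and then (b) follows. ∎

From now on $H$ is this hypergraph. Let $w_H$ give equal weights to its hyperedges, with total weight one.

### 3.2 The value of a k-cut

The choice of the set $S$ in the next proof follows Manurangsi [15].

**Lemma 5** $\lambda_{N+1}(w_H)\ge(1-\varepsilon/10)\,\gamma/q$.

*Proof.* Take a partition of $V$ into $N+1$ sets, ordered by non-decreasing size. Let $S$ be the union of the longest initial segment with at most $N$ nodes in total, and let $h=N+1-|S|$. At least $h$ sets remain, and each of them has at least $h$ nodes. Hence $h^2\le qN$. Since $N\ge q^3$, we get $(1-1/q)N\le|S|\le N$.

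Every hyperedge with exactly one node in $S$ is cut by the partition. By Lemma 4(b), the weight of these hyperedges is at least

$$\frac\gamma q\Big(1-\frac1q\Big)^{\gamma}-\frac2{q^2}\ \ge\ \frac\gamma q\Big(1-\frac{\gamma+1}q\Big)\ \ge\ \Big(1-\frac\varepsilon{10}\Big)\frac\gamma q.\qquad∎$$

## 4 Local distributions that cut few hyperedges

For $z\in\mathbb Z_q^B$ let $S_z=\{(v,z_v):v\in B\}$. Let $\mathcal P_z$ be the partition formed by the $N$ singletons of $S_z$ and the set $V\setminus S_z$. Define

$$f(z)=w_H(\delta(\mathcal P_z)).$$

This is the fraction of hyperedges that meet $S_z$. By Lemma 5 it is always at least about $\gamma/q$. Now we construct a local family under which it appears to be about $1/q$. As in [7], we prescribe correlations that decay with distance, and we realize them on small sets with Gaussian variables.

### 4.1 The covariance matrix

Let $G$ be the bipartite incidence graph of $H$, and let dist denote distance in $G$. A walk is *non-backtracking* if it never traverses an edge and then immediately returns along it.

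Sending each node to its block, and each hyperedge to its tuple, maps non-backtracking walks of $G$ to non-backtracking walks of $G_0$. So by Lemma 4(a), $G$ has no cycle of length at most $2L$, and two nodes of the same block are at distance more than $2L$.

Let $\rho=\exp(-\sigma)$. For $u,u'\in V$ define

$$K(u,u')=\begin{cases}1&\text{if }u=u',\\ \rho^{1+\operatorname{dist}(u,u')}&\text{if }0<\operatorname{dist}(u,u')\le L,\\ 0&\text{otherwise.}\end{cases}$$

**Lemma 6** *If $W\subseteq V$ and $|W|\le\exp(\sigma L/5)$, the principal submatrix $K_W$ is positive definite.*

*Proof.* Let $F$ be the subgraph of $G$ formed by $W$ and a shortest path between each pair of nodes of $W$ at distance at most $L$. Let $r$ be its number of vertices. By (4),

$$\ln L=\ln(\sigma L)+\ln(1/\sigma)\le\sigma L/20+\sigma L/40.$$

Therefore $r\le|W|^2L\le\exp(\sigma L/2)$.

Let $A_j$ be the symmetric matrix that counts the non-backtracking walks of length $j$ in $F$. Two vertices of $G$ are joined by at most one non-backtracking walk of length at most $L$, since the union of two such walks would contain a cycle of length at most $2L$. Hence a non-backtracking walk of length $j$ is determined by its ends and its vertices at times $L,2L,\ldots$ Thus every entry of $A_j$ is at most $r^{j/L}\le\exp(\sigma j/2)$. It follows that $\Phi(\tau)=\sum_{j\ge0}\tau^jA_j$ converges uniformly for $0\le\tau\le\rho$.

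Let $D$ be the diagonal matrix of degrees of $F$. Extending a walk by one edge gives $A_1^2=A_2+D$, and $A_jA_1=A_{j+1}+A_{j-1}(D-I)$ for $j\ge2$. This yields an identity known from the Ihara zeta function, see [20]:

$$\Phi(\tau)\big(I-\tau A_1+\tau^2(D-I)\big)=(1-\tau^2)I.$$

So $\Phi(\tau)$ is symmetric, invertible and continuous on $[0,\rho]$, with $\Phi(0)=I$. No eigenvalue can change sign, and therefore $\Phi(\rho)$ is positive definite.

Now restrict $\rho\,\Phi(\rho)+(1-\rho)I$ to $W$. Its eigenvalues are at least $1-\rho\ge\sigma/2$. If we drop the terms of $\Phi$ with $j>L$ we obtain exactly $K_W$. This changes each entry by at most

$$\sum_{j>L}\exp(-\sigma j/2)\le\frac2\sigma\exp(-\sigma L/2).$$

So it changes each eigenvalue by at most $(2/\sigma)\exp(-3\sigma L/10)\le2\sigma^{11}<\sigma/2$. ∎

### 4.2 The local family

Let $J\subseteq B$ with $|J|\le2\kappa$. By Lemma 6 there is a centered Gaussian vector $g$, indexed by $J\times\mathbb Z_q$, with covariances given by $K$. Within one block its coordinates are independent standard Gaussians. For $v\in J$ let $z_v$ be the index $j$ that maximizes $g(v,j)$, and let $\mu_J$ be the distribution of $(z_v)_{v\in J}$. The matrix $K$ does not depend on $J$, so this is a local family of order $2\kappa$.

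Let $\Gamma$ join two distinct blocks if their distance in $G_0$ is at most $L$. Gaussian coordinates in distinct non-adjacent blocks are uncorrelated, so $\Gamma$ is a dependency graph. Its degrees are at most

$$\sum_{1\le i\le L/2}(q^{10}\gamma)^i\le q^{6L}.$$

With $\Delta=q^{6L}$, and using $100q^3\le q^L$ and $\kappa^3\le q^L$, we obtain

$$100\,q^3\kappa^3\Delta\le N^{1/4}. \tag{5}$$

**Lemma 7** *The signed density $\psi$ of this family satisfies $\mathbb E[f\psi]\le(1+\varepsilon/4)/q$.*

*Proof.* Take a hyperedge $\{(v_1,j_1),\ldots,(v_\gamma,j_\gamma)\}$ and let $J=\{v_1,\ldots,v_\gamma\}$. We have $\gamma\le2\kappa$. By (2) it is enough to show that, under $\mu_J$, the probability that $z_{v_i}=j_i$ for some $i$ is at most $(1+\varepsilon/4)/q$.

For $h\in\mathbb Z_q$ let $X_{i,h}=g(v_i,j_i+h)$. For fixed $h$ these $\gamma$ nodes form a hyperedge, so they are at distance two from each other. Hence $X_{i,h}-X_{1,h}$ has variance at most $2(1-\rho^3)\le6\sigma$. Let $u=\sqrt{2\ln q}$ and $\theta=\varepsilon/(10u)$. The probability that $|X_{i,h}-X_{1,h}|>\theta$ for some $i$ and $h$ is at most

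$$2\gamma q\exp\Big(-\frac{\theta^2}{12\sigma}\Big)\le2\gamma q^{-3}\le q^{-2}.$$

Suppose that this does not happen, and that $z_{v_i}=j_i$ for some $i$. Write $Y_h=X_{1,h}$. Then $Y_0+2\theta\ge Y_h$ for all $h\neq0$.

The $Y_h$ are independent standard Gaussians. Let $Y^*$ be their maximum. Translating the density of $Y_0$, and then using symmetry, we get

$$\Pr\big[Y_0+2\theta\ge\max_{h\ne0}Y_h\big]=\mathbb E\big[\mathbf 1\{Y_0=Y^*\}\exp(2\theta Y_0-2\theta^2)\big]\le\frac1q\,\mathbb E\exp(2\theta Y^*).$$

Since $2\theta\le u$, Jensen's inequality gives

$$\mathbb E\exp(2\theta Y^*)\le\big(\mathbb E\exp(uY^*)\big)^{2\theta/u}\le\big(q\exp(u^2/2)\big)^{2\theta/u}=\exp(\varepsilon/5).$$

Finally $\exp(\varepsilon/5)+1/q\le1+0.22\,\varepsilon+0.02\,\varepsilon\le1+\varepsilon/4$. ∎

## 5 Random relabelings

A *relabeling* is a pair $y=(\pi,s)$, where $\pi$ is a permutation of $B$ and $s\in\mathbb Z_q^B$. For $x\in\mathbb Z_q^B$ define $z=z(x,y)$ by

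$$z_v=x_{\pi(v)}+s_v.$$

A signed density may take negative values. The next theorem says that this is almost invisible to a product of a non-negative function of $x$ and a non-negative function of $y$. It does not use the hypergraph $H$.

**Theorem 8** *Let $q\ge2$, $\kappa\ge3$, $\Delta\ge1$ and $N=|B|$ be integers satisfying (5). Let $\psi$ be the signed density of a local family of order $2\kappa$ that has a dependency graph $\Gamma$ of maximum degree at most $\Delta$. Then for all functions $a$ and $b$ with values in $[0,1]$,*

$$\Lambda(a,b):=\mathbb E_{x,y}\big[a(x)\,b(y)\,\psi(z(x,y))\big]\ \ge\ -4\cdot2^{-\kappa/2}.$$

The function $b$ is an average of indicator functions, so we may assume that it is the indicator of a set of relabelings. We split this set into pieces on which a few coordinates are fixed and the others are well spread. This kind of decomposition comes from [12] and [14], and it was applied to sets of instances in [5]. On each piece we combine Lemma 3 with the randomness of $\pi$, in the manner of the hidden matching argument of Gavinsky et al. [11].

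### 5.1 Splitting a set of relabelings

A *cylinder on $J\subseteq B$* is a non-empty set of relabelings obtained by prescribing $\pi(v)$ and $s_v$ for all $v\in J$. Since $N(N-1)\cdots(N-j+1)\ge(N!)^{j/N}\geq(N/3)^j$, a cylinder $Z$ on $J$ satisfies $\Pr(Z)\le(3/(qN))^{|J|}$. We use the following procedure.

**Step 0.** Let $A$ be the given set of relabelings.

**Step 1.** If $\Pr(A)<2^{-\kappa}$, stop. Otherwise choose a cylinder $Z$ on a set $J$ such that $\Pr(Z\mid A)\ge N^{-3|J|/4}$, with $|J|$ as large as possible.

**Step 2.** Declare $P=A\cap Z$ a *piece*, set $A\leftarrow A\setminus P$, and go to Step 1.

The cylinder on $J=\emptyset$ always qualifies in Step 1, and every piece is non-empty. So the procedure ends.

Consider a piece $P$ with its cylinder $Z$ on $J$, and let $\beta=\Pr(P\mid Z)$. Then

$$1\ge\beta\ge2^{-\kappa}\big(qN^{1/4}/3\big)^{|J|}\ge2^{-\kappa}q^{|J|}.$$

Therefore

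$$\beta\ge2^{-\kappa},\qquad q^{|J|}\le2^\kappa,\qquad|J|\le\kappa. \tag{6}$$

By the maximality of $|J|$, a cylinder that prescribes $d\ge1$ further blocks has probability at most $N^{-3d/4}$ given $P$. We sum over the values of $s$ on these blocks. For distinct $v_1,\ldots,v_d\notin J$ and any $u_1,\ldots,u_d$, this gives

$$\Pr\big[\pi(v_1)=u_1,\ldots,\pi(v_d)=u_d\mid P\big]\le\big(qN^{-3/4}\big)^d. \tag{7}$$

Call a set $I\subseteq B\setminus J$ *attached* if each of its elements has a $\Gamma$-neighbor in $I\cup J$. Notice that the set $\pi(J)$ is the same for all relabelings in $Z$.

**Lemma 9** *If $U\subseteq B\setminus\pi(J)$ and $1\le|U|=d\le2\kappa$, then*

$$\Pr\big[\pi^{-1}(U)\text{ is attached}\mid P\big]\le(5q\kappa)^{-2d}.$$

*Proof.* Let $I$ be an attached set of size $d$. In each component of $\Gamma[I]$ with at least two vertices, take the smaller color class of a spanning tree. Call these vertices *roots*. There are at most $d/2\le\kappa$ roots. Every other element of $I$ is adjacent to a root or to an element of $J$, so once the roots are known it has at most $2\kappa\Delta$ possible values.

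Now we count the sequences $(v_1,\ldots,v_d)$ of distinct blocks that form an attached set. We choose the positions of the roots, then the roots, then the other elements. This gives at most $2^dN^{d/2}(2\kappa\Delta)^d$ sequences. By (7) the probability is at most $(4q\kappa\Delta N^{-1/4})^d$, and by (5) this is at most $(5q\kappa)^{-2d}$. ∎

### 5.2 The contribution of a piece

**Lemma 10** *Every piece $P$ satisfies $\Lambda(a,\mathbf 1_P)\ge-3\cdot2^{-\kappa}\Pr(P)$.*

*Proof.* Write $z=(\zeta,z')$, where $\zeta\in\mathbb Z_q^J$ and $z'\in\mathbb Z_q^{B\setminus J}$. Then

$$\psi(\zeta,z')=\sum_{\alpha\in\mathbb Z_q^{B\setminus J}}\psi_\alpha(\zeta)\,\overline{\chi_\alpha(z')},\qquad\text{where}\qquad\psi_\alpha(\zeta)=\sum_{\alpha'\in\mathbb Z_q^J}\nu(\alpha',\alpha)\,\overline{\chi_{\alpha'}(\zeta)}.$$

These coefficients have three properties.

- We have $\psi_\alpha=0$ unless $|\alpha|\le2\kappa$ and the support of $\alpha$ is attached. This follows from the vanishing of $\nu$ noted in Sub-section 2.4.
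- We always have $|\psi_\alpha(\zeta)|\le q^{|J|}\le2^\kappa$, by (6).
- If $|\alpha|\le\kappa$, then $|\psi_\alpha(\zeta)|\le\psi_0(\zeta)=q^{|J|}\mu_J(\zeta)$. Indeed, the union $J'$ of $J$ and the support of $\alpha$ has at most $2\kappa$ elements. So by orthogonality of characters, $\psi_\alpha(\zeta)=q^{|J|}\,\mathbb E_{\mu_{J'}}[\mathbf 1\{z_J=\zeta\}\chi_\alpha]$.

We condition on $y\in Z$ and on the coordinates of $x$ in $\pi(J)$. The values of these coordinates correspond bijectively to the values of $\zeta$. What remains random is the rest of $x$, the rest of $s$, and the rest of $\pi$. These are independent and uniform.

Let $a_\zeta$ be $a$ as a function of the rest of $x$, and let $\bar a$ be its mean. For each $\pi$, let $b_\pi$ be $\mathbf 1_P$ as a function of the rest of $s$, and let $\beta_\pi$ be its mean. Then $\mathbb E_\pi\beta_\pi=\beta$, and the distribution of $\pi$ given $P$ has density $\beta_\pi/\beta$. Define $\pi\alpha$ by $(\pi\alpha)_{\pi(v)}=\alpha_v$. The conditional expectation of $a\,\mathbf 1_P\,\psi$ is

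$$\Lambda_\zeta=\sum_\alpha\psi_\alpha(\zeta)\ \mathbb E_\pi\big[\hat a_\zeta(\pi\alpha)\,\hat b_\pi(\alpha)\big]. \tag{8}$$

The term $\alpha=0$ equals $\psi_0(\zeta)\,\bar a\beta$. For $1\le d\le2\kappa$ let $\mathcal A_d$ be the set of vectors $\alpha$ whose support is attached and has size $d$. Define

$$E_d=\mathbb E_\pi\sum_{\alpha\in\mathcal A_d}|\hat a_\zeta(\pi\alpha)|\,|\hat b_\pi(\alpha)|.$$

Permutations with $\beta_\pi=0$ contribute nothing, and we omit them. By the Cauchy–Schwarz inequality,

$$E_d^2\le\Big(\mathbb E_\pi\,\beta_\pi\sum_{\alpha\in\mathcal A_d}|\hat a_\zeta(\pi\alpha)|^2\Big)\Big(\mathbb E_\pi\,\beta_\pi^{-1}\sum_{|\alpha|=d}|\hat b_\pi(\alpha)|^2\Big).$$

In the first factor, a coefficient of $a_\zeta$ with support $U$ of size $d$ receives the weight $\beta\Pr[\pi^{-1}(U)\text{ is attached}\mid P]$. By Lemmas 9 and 3 this factor is at most

$$\beta\,(5q\kappa)^{-2d}(q\kappa)^d\,\bar a^{\,2-2/\kappa}.$$

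By Lemma 3 and concavity, the second factor is at most

$$(q\kappa)^d\,\mathbb E_\pi\beta_\pi^{1-2/\kappa}\le(q\kappa)^d\beta^{1-2/\kappa}.$$

Hence $E_d\le5^{-d}(\bar a\beta)^{1-1/\kappa}$. By (6), $\beta^{1-1/\kappa}\le2\beta$. Treating the cases $\bar a\ge2^{-\kappa}$ and $\bar a<2^{-\kappa}$ separately gives $\bar a^{\,1-1/\kappa}\le2(\bar a+2^{-\kappa})$. Thus

$$E_d\le4\cdot5^{-d}\,\beta\,(\bar a+2^{-\kappa}).$$

The numbers $4\cdot5^{-d}$ add up to $1$ over $d\ge1$, and to $5^{-\kappa}$ over $d>\kappa$. In (8) we bound $|\psi_\alpha(\zeta)|$ by $\psi_0(\zeta)$ for $|\alpha|\le\kappa$, and by $2^\kappa$ otherwise. We obtain

$$\Lambda_\zeta\ \ge\ \psi_0(\zeta)\bar a\beta-\psi_0(\zeta)\beta(\bar a+2^{-\kappa})-2\beta\,(2/5)^\kappa\ \ge\ -2^{-\kappa}\beta\,(\psi_0(\zeta)+2).$$

The average of $\psi_0(\zeta)$ over $\zeta$ is one. Averaging over $\zeta$ and multiplying by $\Pr(Z)$ proves the lemma. ∎

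### 5.3 The remaining set

*Proof of Theorem 8.* The pieces are disjoint, so by Lemma 10 together they contribute at least $-3\cdot2^{-\kappa}$. Let $A$ be the set that remains when the procedure stops, and now let $b_\pi(s)=\mathbf 1_A(\pi,s)$. We expand as in (8), with $J=\emptyset$. Using $|\nu(\alpha)|\le1$, the Cauchy–Schwarz inequality and Parseval's identity,

$$|\Lambda(a,\mathbf 1_A)|\le\mathbb E_\pi\sum_\alpha|\hat a(\pi\alpha)|\,|\hat b_\pi(\alpha)|\le\mathbb E_\pi\|a\|_2\|b_\pi\|_2\le\Pr(A)^{1/2}\le2^{-\kappa/2}.$$

Adding the two contributions completes the proof. ∎

## 6 A lower bound for all linear relaxations

**Theorem 11** *There is an absolute constant $C$ with the following property. Let $\gamma\ge2$, $0<\varepsilon\le1/2$, $\ell=\ln(\gamma/\varepsilon)$ and $t=\min\{k,n-k\}$. Assume that $\ln t\ge C\ell^4/\varepsilon^2$. Then every relaxation for $(n,k,\gamma)$ with gap at most $(1-\varepsilon)\gamma$ has size at least $2^{t^c}$, where $c=\varepsilon^2/(C\ell^3)$.*

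*Proof.* First we choose the parameters. Take $q$ as in (3), let $N=\lfloor t/(2q)\rfloor$, and define $\sigma$, $L$, $\kappa$ by (3). We have $\ell\le\ln q\le4\ell$ and $\ln(q/\sigma)=O(\ell)$. For $C$ large, $\ln N\ge\frac12\ln t$ and $L\ge\ln t/(200\ln q)$. So there is an absolute constant $c_0>0$, not depending on $C$, such that

$$\sigma L\ge c_0\,\varepsilon^2\ell^{-3}\ln t=c_0C\cdot c\ln t.$$

The hypothesis says that $c\ln t\ge\ell$, and $\ell\ge\ln4$. Hence for $C$ large (4) holds, and

$$\kappa\ge\exp(\sigma L/10)\ge t^{2c}\ge4t^c. \tag{9}$$

Next we define the instances. Identify $V$ with $qN\le t/2$ of the $n$ nodes. Notice that $k-N-1\ge1$. Split the other nodes into $k-N-2$ singletons and one set $X$. Then $|X|\ge n-k-qN\ge t/2\ge\gamma$. For $x\in\mathbb Z_q^B$, adding these $k-N-1$ sets to $\mathcal P_x$ gives a partition $\mathcal P'_x$ of all the nodes into $k$ sets.

For a relabeling $y=(\pi,s)$, let $H_y$ be the image of $H$ under the map $(v,j)\mapsto(\pi(v),j-s_v)$. Let $w_y$ give equal weights with total one to the hyperedges of $H_y$, weight one to each $\gamma$-subset of $X$, and weight zero to all other sets. The image of $(v,j)$ lies in $S_x$ exactly when $j=x_{\pi(v)}+s_v$. Therefore

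$$w_y(\delta(\mathcal P'_x))=f(z(x,y)).$$

A partition into $k$ sets that splits $X$ has weight at least one. If it does not split $X$, at most $k-N-1$ of its sets avoid $V$, so at least $N+1$ of them meet $V$. By Lemma 5 we get $\lambda_k(w_y)\ge(1-\varepsilon/10)\gamma/q$.

Now take a relaxation of size $R$ with gap at most $(1-\varepsilon)\gamma$. For every $y$,

$$LP(w_y)\ge\frac{1-\varepsilon/10}{(1-\varepsilon)\,q}\ge\frac{1+0.9\,\varepsilon}q. \tag{10}$$

Lemma 1 gives non-negative functions $a_i$, $b_i$ with

$$f(z(x,y))-LP(w_y)=\sum_{i=1}^Ra_i(x)\,b_i(y).$$

The left side is at most one, so $\max a_i\cdot\max b_i\le1$. After rescaling, we may assume that all these functions have values in $[0,1]$.

Multiply this identity by $\psi(z(x,y))$, where $\psi$ is the signed density of Section 4, and take expectations. For each fixed $y$ the vector $z(x,y)$ is uniform, and $\mathbb E\psi=1$. So Theorem 8 gives

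$$\mathbb E[f\psi]-\mathbb E_y\,LP(w_y)\ge-4R\cdot2^{-\kappa/2}.$$

By Lemma 7 and (10), the left side is at most $-\varepsilon/(2q)\le-4/q^2$. Hence $R\ge2^{\kappa/2}/q^2$. Since $\kappa\ge q^4$, this is at least $2^{\kappa/4}$. By (9), $R\ge2^{t^c}$. ∎

**Corollary 12** *Let $k=k(n)$ satisfy $\min\{k,n-k\}=n^{\Omega(1)}$, and consider relaxations for $(n,k,\gamma)$ as $n\to\infty$.*

*(a) For fixed $\gamma$, relaxations of size $2^{n^{o(1)}}$ have gap at least $\gamma-o(1)$.*

*(b) For fixed $\gamma$, relaxations of polynomial size have gap at least $\gamma-O\big((\ln\ln n)^2/\sqrt{\ln n}\big)$.*

*(c) If $\ln\gamma=o\big((\ln n)^{1/4}\big)$, relaxations of size $n^{O(\gamma)}$ have gap at least $(1-o(1))\gamma$.*

*Proof.* For (a) and (c) we apply Theorem 11 with an arbitrary fixed $\varepsilon$. Its hypothesis holds for large $n$. In (a) we have $t^c=n^{\Omega(1)}$. In (c) we have $t^c\ge\exp((\ln n)^{1/4})$ for large $n$, and this grows faster than $\gamma\ln n$.

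For (b) take $\varepsilon=C'(\ln\ln n)^2/\sqrt{\ln n}$, where $C'$ is a large constant. For large $n$ we have $\ell\le\ln\ln n$. So the hypothesis holds, and $t^c\ge(\ln n)^2$. ∎

In each of the three cases, the hypertree relaxation as written in Sub-section 2.2 has the stated size, and its gap is less than $\gamma$. Thus in these ranges the factor $\gamma$ of Baïou and Barahona is asymptotically best possible.
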